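# TIME-INVARIANT SYNTHESIS FOR INFINITE DIMENSIONAL PERIODIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a real linear periodic system in a Hilbert space, with finitely many bounded inputs and outputs, whose period is the least period of its impulse response. We give necessary and sufficient conditions for stabilization by a finite dimensional linear compensator with constant coefficients. When they hold and 1 is not a Floquet multiplier, we determine the closure of the set of periodic controls produced by the stabilizing compensators, and hence the best periodic cost that they can approach.

**Key words.** periodic control, time-invariant compensator, fixed modes, optimal control, Oka principle

**AMS(MOS) subject classifications.** 93D15, 93C25, 49N20

## 1. Introduction

We study the system

$$y'(t)=A(t)y(t)+B(t)u(t)+f(t),\qquad w(t)=C(t)y(t), \tag{1.1}$$

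together with the cost of its periodic regimes,

$$J(u)=\frac12\int_0^\tau[\langle M(t)y,y\rangle+\langle N(t)u,u\rangle]\,dt,\qquad y(0)=y(\tau). \tag{1.2}$$

The state $y$ lies in a real Hilbert space $H$, the control $u$ in $\mathbb R^m$ and the measurement $w$ in $\mathbb R^p$. All the data are $\tau$-periodic.

Under stabilizability and nonresonance assumptions, Da Prato [3] obtained the optimal control as a feedback $u=-N^{-1}B^*(Qy+r)$, with $Q$ and $r$ periodic. To run this law one needs a clock locked to the phase of the plant. We ask what can be done with no clock, that is, by a *compensator*

$$\xi'=F\xi+Lw,\qquad u=E\xi, \tag{1.3}$$

where $K=(F,L,E)$ is a triple of constant real matrices. Such a device works equally well for every time translate of the plant.

Suppose that $\tau$ is the least period of the impulse response. In Theorem 5.4 we prove that a stabilizing compensator exists if and only if the following three conditions hold.

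(a) The monodromy operator has essential spectral radius less than 1.

(b) No unstable Floquet multiplier is *fixed*. This is an index test on the trajectories whose input and output use only a given set of harmonics.

(c) An explicit determinant can be kept positive along a continuous real path over the interval $[-1,0]$.

Condition (c) is automatic when no multiplier lies in $(-\infty,-1]$. In general it is topological. We give a simple sufficient test for it, and we show that it cannot be replaced by the corresponding pointwise condition. Both (b) and (c) can fail for plants that are stabilizable and detectable in the periodic sense.

Under (a)–(c), and if 1 is not a multiplier, we then solve the optimization problem (Theorem 6.1). The infimum of the cost over all stabilizing compensators is the minimum of $J$ over the controls whose harmonics lie in an explicit set $\mathcal R$. In particular, if the uncontrolled periodic output contains every harmonic, this infimum is the unrestricted optimal cost considered in [3]. We do not claim that the infimum is attained, and we give no bound on the order of the compensator.

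The usual theory of periodic systems employs periodic gains. See [13], [16] for characterizations of periodic stabilizability in Hilbert spaces, [12] for the turnpike property, and [7] for decentralized control. The reverse situation, a periodic compensator for a constant plant, is classical [8]. For delayed feedback, necessary sign conditions are proved in [9], [6], and a generic existence theorem with periodic gains in [10]. We know of no earlier characterization of the periodic plants that can be stabilized by (1.3), even when $H$ is finite dimensional.

We use lifting [2] and harmonic transfer functions [15]. A compensator (1.3) acts on each harmonic separately, so it resembles a decentralized controller with infinitely many stations. Thus (b) corresponds to the fixed modes of Wang and Davison [14], and we derive it from the rank theorem of Anderson and Clements [1]. Condition (c) is related to the parity interlacing property of [17], although here it also constrains unstable compensators.

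The decentralized stabilization theorem does not apply, because the gains of all the stations are values of one analytic function and cannot be designed one after another. We overcome this by a nonlinear gluing argument. Its idea comes from the proofs of the Oka principle [5], [4], but we use no result of that theory.

The hypotheses are collected in § 2, and fixed multipliers are studied in § 3. Stable compensators are treated in § 4 and arbitrary ones in § 5. In § 6 we consider the cost and give examples.

## 2. Notation and hypotheses

We set $\omega=2\pi/\tau$. Spaces are complexified when necessary, and "real" means invariant under conjugation. Solutions are mild solutions, and $f=0$ until § 6. Throughout the paper we assume:

(2.1) (i) $A(t)$ generates a strongly continuous evolution operator $\Phi(t,r)$, $r\le t$, with $\Phi(t+\tau,r+\tau)=\Phi(t,r)$.

(ii) $B(t)\in L(\mathbb R^m,H)$ and $C(t)\in L(H,\mathbb R^p)$ are strongly continuous and $\tau$-periodic.

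Let $V=\Phi(\tau,0)$, and let $V_K$ be the monodromy operator of the closed loop (1.1), (1.3). It depends continuously in norm on $K$. We call $K$ *stabilizing* if $V_K$ has spectral radius less than 1, and *stable* if $F$ is a Hurwitz matrix.

By the Ascoli theorem, the map from the initial state of the closed loop to $\xi\in C([0,\tau])$ is compact. Hence $V_K$ is a compact perturbation of $V\oplus0$, and a stabilizing compensator can exist only if

(2.2) The essential spectral radius of $V$ is less than 1.

Under (2.2), $K$ is stabilizing if and only if $V_K$ has no eigenvalue of modulus at least 1. The spectrum of $V$ in $|\mu|\ge1$ consists of eigenvalues $\mu_1,\dots,\mu_{n_1}$, repeated according to algebraic multiplicity. We call them the *unstable multipliers* and set

$$d(z)=\prod_{j=1}^{n_1}(1-\mu_jz).$$

The impulse response is $\Gamma(t,r)=C(t)\Phi(t,t-r)B(t-r)$, $r\ge0$. For the main results of §§ 5 and 6 we shall need:

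(2.3) $\tau$ is the least positive period of $t\mapsto\Gamma(t,\cdot)$.

For $z\ne0$, a *$z$-trajectory* is a complex solution $(y,u)$ of (1.1) on $\mathbb R$, with $u$ locally square integrable, such that $(y,u)(t)=z\,(y,u)(t+\tau)$. Choose $s$ with $z=e^{-s\tau}$ and put $\lambda_k=s+ik\omega$. We expand inputs and outputs in $L^2(0,\tau)$ as

$$u(t)=\sum_{k\in\mathbb Z}u_ke^{\lambda_kt},\qquad w(t)=\sum_{k\in\mathbb Z}w_ke^{\lambda_kt}.$$

A function is *carried by* $S\subset\mathbb Z$ if its coefficients vanish outside $S$. Let $\mathcal U_S$ be the space of inputs carried by $S$. Let $\mathcal N_S$ be the space of $z$-trajectories whose input and output are both carried by $S$, and define $\pi_S:\mathcal N_S\to\mathcal U_S$ by $\pi_S(y,u)=u$. An unstable multiplier $\mu=1/z$ is *fixed* if

$$\dim\ker\pi_S>\operatorname{codim}\operatorname{Ran}\pi_S\quad\text{for some }S\subset\mathbb Z. \tag{2.4}$$

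Condition (b) of the introduction is:

(2.5) No unstable multiplier is fixed.

Put $\mathcal Bu=\int_0^\tau\Phi(\tau,r)B(r)u(r)\,dr$. When $I-zV$ is invertible, the output of the $z$-trajectory with input $u$ is given on $(0,\tau)$ by

$$(\mathcal G(z)u)(t)=\int_0^tC(t)\Phi(t,r)B(r)u(r)\,dr+zC(t)\Phi(t,0)(I-zV)^{-1}\mathcal Bu. \tag{2.6}$$

We write $G_{kl}(s)$ for the $p\times m$ blocks of this operator, so that $w_k=\sum_lG_{kl}(s)u_l$.

Let $\mathcal X=L^2(0,\tau;\mathbb C^{m\times p})$, with real subspace $\mathcal X_{\mathbb R}$. For $h\in\mathcal X$ set

$$(\mathcal K(z,h)w)(t)=\int_0^th(t-r)w(r)\,dr+z\int_t^\tau h(t-r+\tau)w(r)\,dr. \tag{2.7}$$

For $z\ne0$ this operator multiplies $w_k$ by the *gain* $X_k=\int_0^\tau e^{-\lambda_kr}h(r)\,dr$. We have

$$h=\sum_ke_{\lambda_k}X_k,\qquad\text{where } e_\lambda(r)=\tau^{-1}e^{\lambda r}.$$

The operators (2.6) and (2.7) are Hilbert–Schmidt, so we may form the Fredholm determinant (see [11])

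$$P(z,h)=d(z)\det\bigl(I-\mathcal K(z,h)\mathcal G(z)\bigr). \tag{2.8}$$

By Lemma 3.1 below, $P$ extends across the zeros of $d$. Condition (c) is:

(2.9) There is a continuous $g:[-1,0]\to\mathcal X_{\mathbb R}$ such that $P(z,g(z))>0$ for all $z\in[-1,0]$.

If no unstable multiplier is negative, (2.9) holds with $g=0$.

## 3. Fixed multipliers

In this section we assume (2.2).

**LEMMA 3.1.** *For some $R_0>1$, the function $P$ extends holomorphically to $\{|z|<R_0\}\times\mathcal X$. It is Lipschitz in $h$ on bounded sets, uniformly for $|z|\le R<R_0$. Moreover:*

(i) *$P(\bar z,\bar h)=\overline{P(z,h)}$ and $P(0,h)=1$.*

(ii) *For $z\neq0$, $P(z,h)=0$ if and only if some nonzero $z$-trajectory satisfies $u=\mathcal K(z,h)w$.*

(iii) *If $e^{-\lambda\tau}=z$ and $\Lambda$ is a matrix of rank one, then $P(z,h+xe_\lambda\Lambda)$ is an affine function of $x\in\mathbb C$.*

*Proof.* Write $H=H_1\oplus H_2$, where $H_1$ is the spectral subspace of the unstable multipliers and $H_2$ is the complementary spectral subspace. Let $V_j,\mathcal B_j$ be the components of $V,\mathcal B$, and put $\mathcal C_1x=C(\cdot)\Phi(\cdot,0)x$ for $x\in H_1$. Choose $R_0>1$ such that $I-zV_2$ is invertible for $|z|<R_0$. Then

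$$\mathcal G(z)=z\mathcal C_1(I-zV_1)^{-1}\mathcal B_1+\mathcal G_2(z),$$

where $\mathcal G_2(z)$ has a bounded matrix kernel depending holomorphically on $z$. The $z$-trajectories correspond to the pairs $(x,u)\in H_1\times L^2(0,\tau;\mathbb C^m)$ with $(I-zV_1)x=z\mathcal B_1u$. Their output is

$$w=\mathcal C_1x+\mathcal G_2(z)u. \tag{3.1}$$

By the Schur formula, $P(z,h)$ is the determinant of

$$T(z,h)=\begin{pmatrix}I-zV_1&-z\mathcal B_1\\-\mathcal K(z,h)\mathcal C_1&I-\mathcal K(z,h)\mathcal G_2(z)\end{pmatrix}. \tag{3.2}$$

The operator $T-I$ is holomorphic with values in the trace class, and is affine in $h$. This gives the extension, the Lipschitz property and (ii).

The symmetry in (i) holds because the plant is real. The operator $\mathcal K(0,h)\mathcal G(0)$ is a Volterra operator with bounded kernel, so $P(0,h)=1$. Finally, the term $xe_\lambda\Lambda$ changes $T$ by $x$ times an operator of rank at most one, which proves (iii). □

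If $K$ is a compensator and $I-ze^{\tau F}$ is invertible, define $h_K(z)\in\mathcal X$ by

$$h_K(z)(r)=Ee^{rF}(I-ze^{\tau F})^{-1}L.$$

Its gains are $E(\lambda_k-F)^{-1}L$. For such $z$ with $0<|z|\le1$, Lemma 3.1(ii) therefore gives

$$1/z\text{ is an eigenvalue of }V_K\iff P(z,h_K(z))=0. \tag{3.3}$$

By a *real polynomial* with values in $\mathcal X$ we mean one with coefficients in $\mathcal X_{\mathbb R}$.

**LEMMA 3.2.** *Every real polynomial $h:\mathbb C\to\mathcal X$ is a uniform limit on $|z|\le1$ of functions $h_K$ with $K$ stable.*

*Proof.* Write $h(z)=\sum z^jh_j$ and define $\kappa(r+j\tau)=h_j(r)$ for $0<r<\tau$. By the completeness of the Laguerre functions, $\kappa$ is a limit in $L^2(0,\infty;e^{2t}dt)$ of functions $e^{-2t}q(t)$, with $q$ a real matrix polynomial. Each of these has the form $Ee^{tF}L$, where $-2$ is the only eigenvalue of $F$. Since $h_K(z)(r)=\sum_jz^jEe^{(r+j\tau)F}L$, the Cauchy–Schwarz inequality gives the assertion. □

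We shall use the following theorem of Anderson and Clements [1]. Let $T_0$ be a $\nu\times\nu$ matrix, and let $B_k,C_k$ be matrices indexed by a finite set $Z$. Then $\det(T_0-\sum B_kX_kC_k)=0$ for all matrices $X_k$ if and only if, for some $S\subset Z$,

$$\operatorname{rank}\begin{pmatrix}T_0&B_S\\C_{Z\setminus S}&0\end{pmatrix}<\nu. \tag{3.4}$$

Here $B_S$ is the block row of the $B_k$ with $k\in S$, and $C_{Z\setminus S}$ is the block column of the $C_k$ with $k\notin S$.

**PROPOSITION 3.3.** *Let $0<|z|\le1$. Then $1/z$ is a fixed multiplier if and only if $P(z,\cdot)\equiv0$. In that case $1/z$ belongs to the spectrum of $V_K$ for every compensator $K$.*

*Proof.* For disjoint $S,S'\subset\mathbb Z$, define on $H_1\times\mathcal U_S$ the operator

$$W_{S,S'}(x,u)=\bigl((I-zV_1)x-z\mathcal B_1u,\ (w_k)_{k\in S'}\bigr),$$

with $w$ given by (3.1). Then $\mathcal N_S$ is the kernel of $W=W_{S,\mathbb Z\setminus S}$. If $r_1$ is the rank of $x\mapsto W(x,0)$, we have

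$$\dim\ker\pi_S=n_1-r_1,\qquad\operatorname{codim}\operatorname{Ran}\pi_S=\operatorname{rank}W-r_1.$$

So (2.4) means that $\operatorname{rank}W_{S,\mathbb Z\setminus S}<n_1$ for some $S$. This inequality forces $1/z$ to be a multiplier.

Let $Z=\{-n,\dots,n\}$ and $h=\sum_{k\in Z}e_{\lambda_k}X_k$. The range of $T(z,h)-I$ lies in $H_1\times\mathcal U_Z$, which has dimension $\nu=n_1+m|Z|$. Hence $P(z,h)$ is the determinant of the restriction of $T(z,h)$ to that space. This restriction is $T_0-\sum B_kX_kC_k$, where

$$T_0(x,u)=((I-zV_1)x-z\mathcal B_1u,\,u),\qquad B_kv=(0,ve^{\lambda_kt}),\qquad C_k(x,u)=w_k.$$

The kernel of the matrix in (3.4) is isomorphic to $\ker W_{S,Z\setminus S}$, so its rank is $\nu-n_1+\operatorname{rank}W_{S,Z\setminus S}$.

Finite sums are dense in $\mathcal X$. Thus $P(z,\cdot)\equiv0$ if and only if, for every $n$, some $S\subset Z$ satisfies $\operatorname{rank}W_{S,Z\setminus S}<n_1$. The rank of $W_{S,S'}$ does not increase when $S$ and $S'$ are made smaller, and it is the supremum of the ranks over finite subsets. By a diagonal argument, the last condition is therefore equivalent to (2.4).

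Finally let $P(z,\cdot)\equiv0$. For small $\varepsilon\ne0$, (3.3) applies to $(F+\varepsilon I,L,E)$. Letting $\varepsilon\to0$, we find that $1/z$ is in the spectrum of $V_K$. □

*Remark* 3.4. The sets $S=\mathbb Z$ and $S=\emptyset$ give the uncontrollable and the unobservable multipliers. The other sets give obstructions caused by time invariance.

Suppose that $\mu$ is geometrically simple, with eigenvector $x$ and left eigenvector $\ell$. Then $\mu$ is not fixed if, for some $k$,

$$\int_0^\tau e^{-\lambda_kt}C(t)\Phi(t,0)x\,dt\ne0,\qquad\int_0^\tau e^{\lambda_kt}\,\ell\,\Phi(\tau,t)B(t)\,dt\ne0. \tag{3.5}$$

Indeed $\dim\ker\pi_S\le1$ for every $S$. If $k\notin S$ the kernel is zero, and if $k\in S$ the map $\pi_S$ is not onto. □

## 4. Stable compensators

The next result is the main step of the paper. It shows that only the real axis matters once fixed multipliers are excluded.

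**PROPOSITION 4.1.** *Assume* (2.2) *and* (2.5). *Let $g:[-1,1]\to\mathcal X_{\mathbb R}$ be continuous, with $P(z,g(z))>0$ on $[-1,1]$, and let $\varepsilon>0$. Then there is a real polynomial $h$ such that*

$$\max_{-1\le z\le1}\|h(z)-g(z)\|<\varepsilon,\qquad P(z,h(z))\ne0\quad\text{for }|z|\le1. \tag{4.1}$$

*Proof.* Let $\mathcal A$ be the set of real polynomials satisfying the first condition in (4.1). It is nonempty by the Weierstrass theorem. We may take $\varepsilon$ so small that $P(z,h(z))>0$ on $[-1,1]$ for every $h\in\mathcal A$.

Choose $h\in\mathcal A$ for which $P(z,h(z))$ has the least number $\nu$ of zeros in $|z|\le1$, counted with multiplicity. Suppose that $\nu>0$. By symmetry there is a zero $z_0$ with $\operatorname{Im}z_0>0$. We shall construct an element of $\mathcal A$ with fewer zeros.

*Step* 1. *A direction that moves the zero.* In the upper half-plane let $s(z)=-\tau^{-1}\operatorname{Log}z$. Call a *direction* any function $v(z)=e_{s(z)+ik\omega}\Lambda$, where $k\in\mathbb Z$ and $\Lambda$ is a matrix unit. The values of the directions at $z_0$ span a dense subspace of $\mathcal X$, and $P(z_0,\cdot)\not\equiv0$ by Proposition 3.3. Hence there are directions $v_1,\dots,v_r$ such that

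$$(x_1,\dots,x_r)\mapsto P\Bigl(z_0,h(z_0)+\sum x_jv_j(z_0)\Bigr)$$

is not identically zero. This function is affine in each variable and vanishes at the origin. If we keep only the variables occurring in one monomial of least degree, it becomes $c\,x_1\cdots x_r$, with $c\ne0$ and $r\ge1$.

Since $z_0$ is not real, there is a real polynomial of degree at most one with value $\sum_{j\ge2}v_j(z_0)$ at $z_0$. Add a small positive multiple of it to $h$. The new $h$ is in $\mathcal A$, and by the Rouché theorem it is still a minimizer. With $v=v_1$, set

$$a(z)=P(z,h(z)),\qquad b(z)=P(z,h(z)+v(z))-P(z,h(z)).$$

We now have $a(z_0)=0$ and $b(z_0)\ne0$.

*Step* 2. *A covering of the disc.* Choose $R\in(1,R_0)$ such that $a$ has no zeros in $1<|z|\le R$ and $b$ has none on the open upper half of $|z|=R$. Put $D=\{|z|<R\}$. Choose small $0<\alpha<\beta$ such that, in $\overline D$, $a$ has no zeros with $|\operatorname{Im}z|\le\beta$ and $b$ has none with $\alpha\le\operatorname{Im}z\le\beta$. Set

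$$\Omega_0=D\cap\{\operatorname{Im}z<\beta\},\qquad\Omega_1=D\cap\{\operatorname{Im}z>\alpha\},\qquad\Omega=\Omega_0\cap\Omega_1.$$

There are bounded linear operators $\Theta_j:H^\infty(\Omega;\mathcal X)\to H^\infty(\Omega_j;\mathcal X)$ with

$$\Theta_0\phi-\Theta_1\phi=\phi\quad\text{on }\Omega. \tag{4.2}$$

To construct them, take a smooth function $\chi$ of $\operatorname{Im}z$ that equals 0 near $(-\infty,\alpha]$ and 1 near $[\beta,\infty)$. Let $\psi$ be the convolution of $\phi\,\bar\partial\chi$, extended by zero, with $1/(\pi z)$. Then put $\Theta_0\phi=\chi\phi-\psi$ and $\Theta_1\phi=(\chi-1)\phi-\psi$.

Let $q$ be the monic real polynomial whose zeros are those of $ab$ in $\Omega_1$ and their conjugates, with multiplicity. Then $q/a$ and $q/b$ are bounded on $\Omega_1$, and $1/q$ is bounded on $\Omega$. For $\kappa\in H^\infty(\Omega_1;\mathcal X)$, define $a_\kappa,b_\kappa$ on $\Omega_1$ in the same way as $a,b$, with $h+q\kappa$ in place of $h$. By the Lipschitz property of $P$, for $\kappa,\kappa'$ in the unit ball,

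$$|a_\kappa-a_{\kappa'}|\le c_1|a|\,\|\kappa-\kappa'\|,\qquad|b_\kappa-b_{\kappa'}|\le c_1|b|\,\|\kappa-\kappa'\|. \tag{4.3}$$

Fix $\rho\in(0,1)$ with $c_1\rho\le1/2$. For $\|\kappa\|\le\rho$, the quotients $a_\kappa/a$ and $b_\kappa/b$ are holomorphic on $\Omega_1$ and differ from 1 by at most $1/2$.

*Step* 3. *Removing the zero on $\Omega_1$.* For every $\delta>0$ there is a polynomial $\gamma$ such that

$$\theta(z)=\frac{e^{\gamma(z)}}{z-z_0}-1$$

satisfies $|\theta|\le\delta$ on $\Omega$ and vanishes at each zero of $b$ in $\Omega_1$ to at least the same order. To see this, let $q_b$ be the monic polynomial with those zeros; none of them is $z_0$. Let $\gamma_1$ interpolate local determinations of $\log(z-z_0)$ at those zeros, with multiplicity. Take $\gamma=\gamma_1+q_b\gamma_2$, where $\gamma_2$ is a polynomial approximation of $(\log(z-z_0)-\gamma_1)/q_b$ on the convex compact set $\overline\Omega$. Such approximations exist by the Runge theorem.

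For $\|\kappa\|\le\rho$, the function $x_\kappa=\theta a_\kappa/b_\kappa$ is holomorphic on $\Omega_1$. Lemma 3.1(iii) gives

$$P(z,h+q\kappa+x_\kappa v)=a_\kappa+b_\kappa x_\kappa=\frac{a_\kappa\,e^{\gamma}}{z-z_0}\quad\text{on }\Omega_1. \tag{4.4}$$

The right side has the same zeros as $a$, except that the multiplicity of $z_0$ is lowered by one.

*Step* 4. *Gluing.* On $\Omega$ put $\phi_\kappa=x_\kappa v/q$. By (4.3),

$$\|\phi_\kappa\|\le c_2\delta,\qquad\|\phi_\kappa-\phi_{\kappa'}\|\le c_2\delta\,\|\kappa-\kappa'\|,$$

with $c_2$ independent of $\delta$. Write $\psi^\#(z)=\overline{\psi(\bar z)}$. The reflection of $\Omega_0$ contains $\Omega_1$. Hence, for small $\delta$, the map

$$\kappa\mapsto\Theta_1\phi_\kappa+(\Theta_0\phi_\kappa)^\#$$

is a contraction of the ball $\|\kappa\|\le\rho$ into itself. Let $\kappa$ be its fixed point. By (4.2), the formulas

$$\Psi=q\,\Theta_0\phi_\kappa\ \text{ on }\Omega_0,\qquad\Psi=x_\kappa v+q\,\Theta_1\phi_\kappa\ \text{ on }\Omega_1$$

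define a holomorphic function on $D$. Set $h_1=h+\Psi+\Psi^\#$, so that $h_1^\#=h_1$.

On $\Omega_1$ we have $h_1=h+q\kappa+x_\kappa v$, and (4.4) applies. On $D\cap\{|\operatorname{Im}z|<\beta\}$ we have $h_1-h=O(\delta)$ uniformly. So, for small $\delta$, the function $P(z,h_1(z))$ has no zeros in this strip, and $h_1$ satisfies the first condition in (4.1). By symmetry, $P(z,h_1(z))$ has exactly $\nu-2$ zeros in $D$, all in $|z|\le1$.

A Taylor polynomial of $h_1$ of high degree is real and belongs to $\mathcal A$. By the Rouché theorem it gives at most $\nu-2$ zeros in $|z|\le1$. This contradicts the choice of $\nu$. □

**THEOREM 4.2.** *Assume* (2.1). *A stable stabilizing compensator exists if and only if* (2.2) *and* (2.5) *hold and there is a continuous $g:[-1,1]\to\mathcal X_{\mathbb R}$ with $P(z,g(z))>0$ on $[-1,1]$. The last condition holds whenever no unstable multiplier is real.*

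*Proof.* The necessity of (2.2) was seen in § 2, and that of (2.5) follows from Proposition 3.3. If $K$ is stable and stabilizing, $g=h_K$ has the required property by (3.3) and Lemma 3.1(i).

Conversely, Proposition 4.1 and Lemma 3.2 give a stable $K$ with $P(z,h_K(z))\ne0$ for $|z|\le1$. It is stabilizing by (3.3). For the last assertion take $g=0$. □

## 5. Arbitrary compensators

We now show that unstable compensators remove the obstruction on the positive axis, but not the one on the negative axis. We begin with three lemmas.

**LEMMA 5.1.** *Let $I$ be a compact interval, $\mathcal Z$ a normed space and $O$ an open subset of $I\times\mathcal Z$. Divide $I$ into finitely many closed intervals, and suppose that over each of them $O$ contains the graph of a continuous function. Suppose also that at each division point the two values can be joined by a path in the fibre of $O$. Then $O$ contains the graph of a continuous function on $I$ with the same values at the ends of $I$.*

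*Proof.* Each joining path is compact, so a neighbourhood of it lies in all nearby fibres. Prolong the path by the values of the two functions near the division point, and traverse the prolonged path over a short interval around that point. □

**LEMMA 5.2.** *Assume* (2.2) *and* (2.3). *There is a countable set $\mathcal E$ with the following property. Let $z=e^{-s\tau}\in(0,1)\setminus\mathcal E$, with $s$ real, and let $h^0,h^1\in\mathcal X_{\mathbb R}$ satisfy $P(z,h^j)\ne0$. Then there are a matrix unit $\Lambda$ and a path from $h^0$ to $h^1$ in $\mathcal X_{\mathbb R}$ along which*

$$P(z,h)\quad\text{and}\quad b(h)=P(z,h+e_s\Lambda)-P(z,h) \tag{5.1}$$

*never vanish simultaneously.*

*Proof.* Let $\Gamma_j(r)$ be the $j$th Fourier coefficient of $\Gamma(\cdot,r)$. The set of $j$ with $\Gamma_j\not\equiv0$ is symmetric, because $\Gamma$ is real. By (2.3) it generates the group $\mathbb Z$. The functions $G_{kl}$ are meromorphic in $\operatorname{Re}s>0$, and for large $\operatorname{Re}s$

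$$G_{kl}(s)=\int_0^\infty e^{-(s+il\omega)r}\,\Gamma_{k-l}(r)\,dr.$$

Thus $G_{kl}$ has at most countably many zeros if $\Gamma_{k-l}\not\equiv0$.

Join $k\ne l$ by an edge when both $G_{kl}(s)$ and $G_{lk}(s)$ are nonzero. For $z$ outside a countable set $\mathcal E$, which we take to contain the zeros of $d$, this graph on $\mathbb Z$ is connected. It is invariant under $k\mapsto-k$.

By moving $h^0,h^1$ along short segments, we may suppose that they have finitely many nonzero gains. Choose a finite, symmetric, connected set $Z$ containing $0$, $1$ and the indices of these gains. For $X=\operatorname{diag}(X_k)_{k\in Z}$ put

$$\Pi(X)=P\Bigl(z,\sum_{k\in Z}e_{\lambda_k}X_k\Bigr)=d(z)\det\bigl(I-X(G_{kl})_{k,l\in Z}\bigr).$$

We claim that the complex polynomial $\Pi$ is irreducible. Suppose that $\Pi=\Pi_1\Pi_2$ with nonconstant factors. If both depended on the same block $X_k$, both would be nonconstant on some line whose direction is a rank one matrix in that block. This contradicts Lemma 3.1(iii). So $Z$ splits into nonempty sets $Z_1,Z_2$, with $\Pi_j$ depending only on the blocks in $Z_j$. Some edge joins a point $k\in Z_1$ to a point $l\in Z_2$. The Taylor series of $\log(\Pi/d)$ at the origin then contains the nonzero mixed term

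$$-\operatorname{tr}(X_kG_{kl}X_lG_{lk}),$$

which is incompatible with the factorization. This proves the claim.

The same term, for an edge at 0, shows that $\Pi$ depends on some entry of $X_0$. Let $\Lambda$ be the corresponding matrix unit. Then $b$ is the derivative of $\Pi$ with respect to that entry. It is nonzero and has lower degree than $\Pi$, so $\{\Pi=b=0\}$ has complex codimension at least two. Its intersection with the real form $\{X_{-k}=\overline{X_k}\}$ is a real algebraic set of codimension at least two. The complement of such a set is path connected. □

We add to the plant one independent stable equation,

$$\zeta'=-\zeta+\tilde u,\qquad\tilde w=\zeta, \tag{5.2}$$

with a new scalar input and a new scalar output. Let $\tilde{\mathcal X}$ and $\tilde P$ refer to this *enlarged plant*. It has the same polynomial $d$, and $\tilde P(z,\operatorname{diag}(h,0))=P(z,h)$. Hence it inherits (2.2) and, by Proposition 3.3, also (2.5). A compensator for the enlarged plant, taken together with (5.2), is a compensator for (1.1) with the same closed loop.

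Let $z=e^{-s\tau}$ with $s\ge0$, and write $\Lambda=\mathbf u\mathbf w^T$ with real vectors $\mathbf u,\mathbf w$. For real $\alpha,\beta_1,\beta_2$ define

$$[h;\alpha,\beta_1,\beta_2]_z=\begin{pmatrix}h&\beta_1e_s\mathbf u\\(1+s)\beta_2e_s\mathbf w^T&(1+s)(1-\alpha)e_s\end{pmatrix}\in\tilde{\mathcal X}.$$

Equation (5.2) multiplies the harmonic $e^{st}$ by $(1+s)^{-1}$. For $\alpha\ne0$, the Schur formula shows that $\tilde P$ at this element equals $\alpha P(z,h+\alpha^{-1}\beta_1\beta_2e_s\Lambda)$. By Lemma 3.1(iii) and continuity, for all $\alpha$,

$$\tilde P\bigl(z,[h;\alpha,\beta_1,\beta_2]_z\bigr)=\alpha P(z,h)+\beta_1\beta_2\,b(h). \tag{5.3}$$

**LEMMA 5.3.** *Assume* (2.2), (2.3), (2.5) *and* (2.9). *Let $h^*\in\mathcal X_{\mathbb R}$ satisfy $P(1,h^*)\ne0$. Then there is a continuous $\tilde g:[-1,1]\to\tilde{\mathcal X}_{\mathbb R}$ such that*

$$\tilde P(z,\tilde g(z))>0\quad\text{on }[-1,1],\qquad\tilde g(1)=[h^*;P(1,h^*),0,0]_1.$$

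*Proof.* Extend the function $g$ of (2.9) by the constant $h_0=g(0)$ up to a small positive $z_0\notin\mathcal E$, keeping $P(z,g(z))>0$. For each $z\in[z_0,1]$ we have $P(z,\cdot)\not\equiv0$, so $P(z,h)\ne0$ for some real $h$. By compactness there are points $z_0<z_1<\dots<z_n=1$, with $z_j\notin\mathcal E$ for $j<n$, and real $h_1,\dots,h_n$, with $h_n=h^*$, such that $P(z,h_j)\ne0$ on $[z_{j-1},z_j]$.

On $[-1,z_0]$ take the function $\operatorname{diag}(g(z),0)$. On $[z_{j-1},z_j]$ take $[h_j;P(z,h_j),0,0]_z$, at which $\tilde P=P(z,h_j)^2>0$.

It remains to join these functions at $z_j$ for $j<n$. Let $h(\sigma)$, $0\le\sigma\le1$, be a path from $h_j$ to $h_{j+1}$ given by Lemma 5.2, and put $\chi=\sigma(1-\sigma)$. Along the path

$$[h(\sigma);\,P(z_j,h(\sigma)),\,\chi\,b(h(\sigma)),\,\chi]_{z_j}$$

formula (5.3) gives $\tilde P=P^2+\chi^2b^2>0$. At $z_0$ we precede this path by $[h_0;\alpha,0,0]_{z_0}$, with $\alpha$ moving from 1 to $P(z_0,h_0)>0$. Lemma 5.1 completes the proof. □

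We can now prove the stabilization theorem.

**THEOREM 5.4.** *Assume* (2.1) *and* (2.3). *A stabilizing compensator* (1.3) *exists if and only if* (2.2), (2.5) *and* (2.9) *hold. In particular, if $V$ has no eigenvalue in $(-\infty,-1]$, then* (2.2) *and* (2.5) *are necessary and sufficient.*

*Proof.* Let $K$ be stabilizing. We already know that (2.2) and (2.5) hold. Replace $F$ by $(1+\varepsilon)F$, with $\varepsilon>0$ small. The compensator is still stabilizing, and $e^{\tau F}$ now has no negative eigenvalue. Then $h_K$ is continuous and real on $[-1,0]$. By (3.3) and Lemma 3.1(i), condition (2.9) holds with $g=h_K$.

Conversely, (2.5) and Proposition 3.3 give a real $h^*$ with $P(1,h^*)\ne0$. By Lemma 5.3 and Theorem 4.2, the enlarged plant has a stabilizing compensator. Together with (5.2), it stabilizes (1.1). □

We next give a test for (2.9) that involves a single block of the harmonic transfer function. Fix $\eta\in\omega(\mathbb Z+\tfrac12)$. For $z\in[-1,0)$ put $\lambda=-\tau^{-1}\log|z|+i\eta$, so that $e^{-\lambda\tau}=e^{-\bar\lambda\tau}=z$. Let $\Xi(z)$ be the block of $d(z)\mathcal G(z)$ leading from the input harmonic $e^{\bar\lambda t}$ to the output harmonic $e^{\lambda t}$. It is real analytic on $[-1,0)$.

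**PROPOSITION 5.5.** *Assume* (2.2). *Suppose that, for some $\eta$, the matrix $\Xi(z)$ is nonzero at every $z\in[-1,0)$ with $d(z)\le0$. Then* (2.9) *holds.*

*Proof.* A smooth family of complex hyperplanes with one real parameter covers a set of measure zero. Using this twice, we find $\mathbf u\in\mathbb C^m$ and $\mathbf w\in\mathbb C^p$ such that $\mathbf w^T\Xi(z)\bar{\mathbf u}\ne0$ whenever $d(z)\le0$.

For $x\in\mathbb C$ take $h=2\operatorname{Re}(xe_\lambda\mathbf u\mathbf w^T)$. Where $d\ne0$, formula (2.8) reduces to a determinant of order two:

$$P(z,h)=d\,\bigl(|1-xg_1|^2-|xg_2|^2\bigr),$$

where $g_1,g_2$ do not depend on $x$, and $d\,g_2=\mathbf w^T\Xi\bar{\mathbf u}$. By continuity, for every $z\in[-1,0)$ there are $\beta\in\mathbb C$ and $\gamma\in\mathbb R$ with

$$P(z,h)=d+2\operatorname{Re}(\beta x)+\gamma|x|^2,\qquad|\beta|^2-d\gamma=|\mathbf w^T\Xi\bar{\mathbf u}|^2.$$

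The set of $x$ where this is positive is connected. It is nonempty, because either $d>0$ or $|\beta|^2-d\gamma>0$. Take $x=0$ near $z=0$, choose $x$ piecewise constant on the rest of the interval, and apply Lemma 5.1. □

*Remark* 5.6. Replacing $A(t)$ by $A(t)+\beta I$ in Theorem 5.4 gives the exact condition for a decay rate greater than $\beta$.

The input and output spaces may also be Hilbert spaces, as in the state feedback setting of [3]. A finite dimensional compensator uses only finite dimensional subspaces of them, so the question reduces to the corresponding restricted plants. These inherit (2.3) once the subspaces are large enough. □

## 6. Optimal synthesis

We return to the forced system and assume:

(6.1) (i) $f$ is $\tau$-periodic and $f\in L^2(0,\tau;H)$.

(ii) $M$ and $N$ are bounded, self-adjoint, strongly continuous and $\tau$-periodic, with $M(t)\ge0$ and $N(t)\ge cI$ for some $c>0$.

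(iii) 1 belongs to the resolvent set of $V$.

Each $u\in L^2(0,\tau;\mathbb R^m)$ then determines one periodic state. The functional $J$ is continuous, coercive and strictly convex; let $u^*$ be its minimizer. The periodic output is

$$w=w^f+\mathcal G(1)u,$$

where $w^f$ is the periodic output for $u=0$.

If $K$ is stabilizing, the forced closed loop has a unique $\tau$-periodic solution, and it attracts all solutions exponentially. Denote its control by $u_K$. The long run cost per period is $J(u_K)$, whatever the initial state and the phase of the plant.

We now take $z=1$ and $s=0$, and write $G_{kl}=G_{kl}(0)$ and $\mathcal G=\mathcal G(1)$. Let $\mathcal R$ be the set of integers $k$ for which there is a *chain* $l_0,\dots,l_n=k$, with $n\ge0$, such that

$$w^f_{l_0}\ne0,\qquad G_{l_{j+1}l_j}\ne0\quad(0\le j<n). \tag{6.2}$$

The set $\mathcal R$ is symmetric.

**THEOREM 6.1.** *Assume* (2.1), (2.3) *and* (6.1), *and suppose that a stabilizing compensator exists. Then the closure in $L^2(0,\tau;\mathbb R^m)$ of $\{u_K: K\text{ stabilizing}\}$ is the space of real controls carried by $\mathcal R$. Consequently*

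$$\inf_{K\text{ stabilizing}}J(u_K)=\min\{J(u):u\text{ real and carried by }\mathcal R\}. \tag{6.3}$$

*This number equals $J(u^*)$ if and only if $u^*$ is carried by $\mathcal R$.*

*Proof.* Let $K$ be stabilizing. To prove that $u_K\in\mathcal U_{\mathcal R}$, we may suppose by continuity in $K$ that $I-e^{\tau F}$ is invertible. With $\mathcal K=\mathcal K(1,h_K(1))$ we have

$$(I-\mathcal K\mathcal G)u_K=\mathcal Kw^f. \tag{6.4}$$

The operator $I-\mathcal K\mathcal G$ is injective by (3.3), and it maps $\mathcal U_{\mathcal R}$ into itself. By the Fredholm alternative it maps this space onto itself. Since $\mathcal Kw^f\in\mathcal U_{\mathcal R}$, we obtain $u_K\in\mathcal U_{\mathcal R}$.

For the converse we may suppose $\mathcal R\ne\emptyset$. It suffices to approximate a real trigonometric polynomial $u$ carried by $\mathcal R$. Choose a finite symmetric set $Z\subset\mathcal R$ that carries $u$ and contains a shortest chain to each of its points. We identify $X=(X_k)_{k\in Z}$ with $\sum e_{ik\omega}X_k\in\mathcal X$ and with the corresponding operator (2.7). Put

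$$w(X)=(I-\mathcal GX)^{-1}w^f.$$

For $k\in Z$, the rational function $w_k(X)$ is not identically zero. Indeed, let $l_0,\dots,l_n=k$ be a shortest chain lying in $Z$, and let $X$ vanish outside $l_0,\dots,l_{n-1}$. By minimality of the chain, the term of degree $n$ in the Neumann series of $w_k(X)$ is the single product

$$G_{l_nl_{n-1}}X_{l_{n-1}}\cdots G_{l_1l_0}X_{l_0}w^f_{l_0}.$$

By (6.2) it is nonzero for suitable gains. Hence there is a real $X^0$ with $P(1,X^0)\ne0$ such that $w^0=w(X^0)$ has $w^0_k\ne0$ for every $k\in Z$.

For real $\sigma$ and $k\in Z$ set

$$u^\sigma=(1-\sigma)X^0w^0+\sigma u,\qquad w^\sigma=w^f+\mathcal Gu^\sigma,$$

$$X^\sigma_k=X^0_k+\frac{(u^\sigma_k-X^0_kw^\sigma_k)\,(w^0_k)^*}{(w^0_k)^*w^\sigma_k}.$$

These definitions agree with the previous ones at $\sigma=0$. The family $X^\sigma$ is real, is rational in $\sigma$, and satisfies $X^\sigma w^\sigma=u^\sigma$. Therefore, for all but finitely many $\sigma$, it is defined and $P(1,X^\sigma)\ne0$. Fix such a $\sigma$ close to 1, so that $u^\sigma$ is close to $u$.

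Apply Lemma 5.3 with $h^*=X^\sigma$; its hypotheses hold by Theorem 5.4. Proposition 4.1 and Lemma 3.2 give stable stabilizing compensators $\tilde K$ for the enlarged plant with $h_{\tilde K}(1)$ arbitrarily close to $\tilde g(1)$.

The element $\tilde g(1)$ is block diagonal, and $\tilde P(1,\tilde g(1))\ne0$. So equation (6.4) for the enlarged plant, with $\tilde g(1)$ in place of $h_K(1)$, has the unique solution $(u^\sigma,0)$. The solution depends continuously on that element. Thus the compensators formed by $\tilde K$ and (5.2) produce controls arbitrarily close to $u^\sigma$. This proves the first assertion. The others follow from the continuity and strict convexity of $J$. □

*Example* 6.2. Condition (2.5) can fail even when the whole state is measured. Let $\tau=2\pi$ and

$$y_1'=y_1+(y_2-u)\cos t,\qquad y_2'=-y_2+2u,\qquad w=(y_1,y_2).$$

With $q=(2\cos t-\sin t)/5$, the variable $x=y_1+qy_2$ satisfies $x'=x+q'u$. The mean of $(q')^2$ is $1/10$, so the periodic feedback $u=-20q'x$ stabilizes the plant.

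On the other hand, $y=(c_1,c_2)e^t$, $u=c_2e^t$ is a trajectory for all $c_1,c_2$. For $s=1$ and $S=\{0\}$, the map $\pi_S$ is therefore onto, with a kernel of dimension one. The multiplier $e^{2\pi}$ is fixed, and no compensator (1.3) is stabilizing. □

*Example* 6.3. Condition (2.9) is independent of (2.5), and it is not a pointwise condition. Let $\tau=1$, $m=p=1$ and $H=\mathbb R^2\times\mathbb R^2$. On each factor let $\Phi(t,0)$ be $\operatorname{diag}(2^t,4^t)$ followed by the rotation through $\pi t$. This defines a 1-periodic equation with monodromy $\operatorname{diag}(-2,-4)$ on each factor.

Let $\gamma_1,\gamma_2$ be linearly independent, real, smooth functions supported in $(0,1/2)$. For $0\le t\le1$, define the components of $B$ and $C$ by

$$B_j(t)=\gamma_j(1-t)\,\Phi(1,t)^{-1}\binom11,\qquad C_j(t)=\gamma_j(t)\,(1\ \ 1)\,\Phi(t,0)^{-1}.$$

The first term of (2.6) vanishes, and (2.8) gives

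$$P(z,h)=\det\bigl((1+2z)(1+4z)I-2z(1+3z)\,\kappa\bigr),\qquad\kappa_{ij}=(h*\gamma_i*\gamma_j)(1).$$

For real $h$ the matrix $\kappa$ is real and symmetric. Every such matrix occurs, because $\gamma_1*\gamma_1$, $\gamma_1*\gamma_2$ and $\gamma_2*\gamma_2$ are linearly independent, as their Laplace transforms show. Taking $\kappa$ scalar, we see that for each real $z$ some real $h$ gives $P(z,h)>0$. In particular no multiplier is fixed, so the plant is periodically stabilizable and detectable.

Along a continuous real path, however, $P$ is the product of two continuous real factors, one for each eigenvalue of $\kappa$. Each factor equals 1 at $z=0$ and $-1/9$ at $z=-1/3$. Thus (2.9) fails, and no compensator (1.3) is stabilizing. □

*Example* 6.4. Let $\Omega\subset\mathbb R^n$ be bounded, open and smooth. Consider the following variant of [3, Example 4.4], with one actuator, one sensor and a coefficient $\phi$ of either sign:

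$$y_t=\Delta y-\phi(t)y+b\,u(t)+f,\qquad y|_{\partial\Omega}=0,\qquad w(t)=\int_\Omega c\,y(t).$$

Here $b,c\in L^2(\Omega)$, and $\phi$ is continuous, with least period $\tau$ and mean $\phi_0$. Let $\nu_j$ be the Dirichlet eigenvalues of $-\Delta$, and let $b_j,c_j$ be the coefficients of $b,c$ in an orthonormal basis of eigenfunctions. Suppose that some eigenvalue satisfies $\nu_j+\phi_0\le0$, and that all such eigenvalues are simple. Then a stabilizing compensator (1.3) exists if and only if

$$b_jc_j\ne0\quad\text{whenever }\nu_j+\phi_0\le0. \tag{6.5}$$

Necessity follows from (2.4) with $S=\mathbb Z$ or $S=\emptyset$. For sufficiency, put $\rho(t)=\exp\int_0^t(\phi_0-\phi)$. The operator $V$ is compact and its eigenvalues are positive, so (2.2) and (2.9) hold. We have

$$\Gamma(t,r)=\frac{\rho(t)}{\rho(t-r)}\sum_jb_jc_je^{-(\nu_j+\phi_0)r}.$$

The sum is a nonzero analytic function of $r>0$. Hence every period of $\Gamma$ is a period of $\phi$, and (2.3) holds. For $s=-(\nu_j+\phi_0)$ and $k=0$, the integrals in (3.5) are nonzero multiples of $c_j\int_0^\tau\rho$ and $b_j\int_0^\tau\rho^{-1}$. This gives (2.5).

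Suppose in addition that (6.1) holds and that no Fourier coefficient of $w^f$ vanishes. Then $\mathcal R=\mathbb Z$. By Theorem 6.1, compensators with constant coefficients that read only the scalar $w$ stabilize the equation and approach the optimal periodic cost as closely as desired. □

## REFERENCES

[1] B. D. O. ANDERSON AND D. J. CLEMENTS, *Algebraic characterization of fixed modes in decentralized control*, Automatica, 17 (1981), pp. 703–712.

[2] B. BAMIEH AND J. B. PEARSON, *A general framework for linear periodic systems with applications to $H^\infty$ sampled-data control*, IEEE Trans. Automat. Control, 37 (1992), pp. 418–435.

[3] G. DA PRATO, *Synthesis of optimal control for an infinite dimensional periodic problem*, SIAM J. Control Optim., 25 (1987), pp. 706–714.

[4] F. FORSTNERIČ, *Stein Manifolds and Holomorphic Mappings*, 2nd ed., Springer, Cham, 2017.

[5] M. GROMOV, *Oka's principle for holomorphic sections of elliptic bundles*, J. Amer. Math. Soc., 2 (1989), pp. 851–897.

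[6] E. W. HOOTON AND A. AMANN, *An analytical limitation for time-delayed feedback control in autonomous systems*, arXiv:1109.1138.

[7] P. P. KHARGONEKAR AND A. B. ÖZGÜLER, *Decentralized control and periodic feedback*, IEEE Trans. Automat. Control, 39 (1994), pp. 877–882.

[8] P. P. KHARGONEKAR, K. POOLLA AND A. TANNENBAUM, *Robust control of linear time-invariant plants using periodic compensation*, IEEE Trans. Automat. Control, 30 (1985), pp. 1088–1096.

[9] H. NAKAJIMA, *On analytical properties of delayed feedback control of chaos*, Phys. Lett. A, 232 (1997), pp. 207–210.

[10] J. SIEBER, *Generic stabilizability for time-delayed feedback control*, arXiv:1508.05671.

[11] B. SIMON, *Trace Ideals and Their Applications*, 2nd ed., American Mathematical Society, Providence, RI, 2005.

[12] E. TRÉLAT, X. ZENG AND C. ZHANG, *The exponential turnpike property for periodic linear quadratic optimal control problems in infinite dimension*, arXiv:2402.02841.

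[13] G. WANG AND Y. XU, *Equivalent conditions on periodic feedback stabilization for linear periodic evolution equations*, J. Funct. Anal., 266 (2014), pp. 5126–5173.

[14] S.-H. WANG AND E. J. DAVISON, *On the stabilization of decentralized control systems*, IEEE Trans. Automat. Control, 18 (1973), pp. 473–478.

[15] N. M. WERELEY AND S. R. HALL, *Frequency response of linear time periodic systems*, in Proc. 29th IEEE Conference on Decision and Control, 1990, pp. 3650–3655.

[16] Y. XU, *Characterization by detectability inequality for periodic stabilization of linear time-periodic evolution systems*, arXiv:2010.12137.

[17] D. C. YOULA, J. J. BONGIORNO AND C. N. LU, *Single-loop feedback-stabilization of linear multivariable dynamical plants*, Automatica, 10 (1974), pp. 159–173.
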